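# Counting Modes in Euclidean and Directional Product Spaces: A Duality Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local modes of a kernel density estimator are the cluster centers of the mean shift algorithm. For the Gaussian kernel, their number is bounded in terms of the sample size $n$ alone, whatever the dimension. We ask whether this remains true on a product space with $m$ directional factors, and show that it does not. Two observations never produce more than two modes, but three can produce $m$ modes on the $m$-torus and infinitely many on the infinite torus. We also determine the growth rate for every fixed $n$. When prominences and bandwidths may be polynomially small in $m$, the largest number of prominent modes is $m^{\gamma_n}$ up to a logarithmic factor, where $\gamma_1,\gamma_2,\gamma_3,\ldots=0,0,1,3,4,5,\ldots$

*Keywords:* Mean shift, Directional data, Mode clustering, Number of modes, Product manifolds.

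## 1 Introduction

Many data sets record several angles or directions for each subject, often together with linear measurements. Examples include the dihedral angles along a protein chain and skeletal descriptions of shape (García-Portugués and Meilán-Vila, 2024). Zhang and Chen (2021) developed mode estimation for such data, using a kernel density estimator (KDE) with Gaussian and von Mises kernels and one bandwidth per factor. They work with two factors, note that their method extends to finitely many, and propose infinite products as a next step.

This raises a question about the estimator itself: *how many modes can a sample of fixed size have as factors are added?* If all factors are Euclidean, every mode lies in the convex hull of the sample, so the dimension stops mattering once it reaches $n-1$. The same happens on a single sphere, where every mode lies in the span of the sample. On a product of spheres, each block of the weighted mean is normalized separately, and this reduction is lost.

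The loss has real consequences. Consider three observations on the $m$-torus, with angular coordinates
$$(0,\ldots,0),\qquad(\theta_1,\ldots,\theta_m),\qquad(-\theta_1,\ldots,-\theta_m).\tag{1}$$
For suitable angles and bandwidths, all $m$ points $(0,\ldots,0,\pi,\ldots,\pi)$ with at least one zero are modes of the KDE. Three points in a Euclidean space never give more than four modes (Okahara and Kobayashi, 2026).

**Main Results.**

- We transfer the problem to a function on the $(n-1)$-dimensional simplex, preserving modes and their prominences. It follows that two observations give at most two modes on any product; see Section 3.
- For $n\ge4$, the largest number of prominent modes has order $m^{n-1}$, up to a logarithmic factor. For even $n$, the lower bound holds with one common bandwidth. For $n=3$, the order is $m$ rather than $m^2$; see Section 4.
- On the infinite torus, three observations can give infinitely many modes; see Section 5.

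**Related Work.** Mode counting has mostly been studied for Gaussian mixtures. Carreira-Perpiñán and Williams (2003) treated the line, and Améndola, Engström and Haase (2020) gave the first general upper bound on nondegenerate modes. For a common covariance, which is the case of a KDE, Nguyen (2026) gives the dimension-free bound $2^{\binom{n-1}{2}+1}(2n)^{n-1}$. Finiteness of the modal set was recently established for all Gaussian mixtures (Améndola and Rodriguez, 2026; Okuno, 2026). Growth with the dimension is known when the covariances differ: two components in $\mathbb R^D$ can have $D+1$ modes (Ray and Ren, 2012). In our setting all components have the same shape. Mardia and Voss (2014) studied the modes of a single von Mises density with interaction terms on the torus. We know of no earlier result on how the modes of a product KDE depend on the number of factors.

Several of our tools are borrowed. The passage to the simplex combines the ridgeline of Ray and Lindsay (2005) with the variational view of EM and mean shift (Neal and Hinton, 1998; Carreira-Perpiñán, 2007). Counting prominent features by local polynomial approximation is due to Yomdin (1985) and was developed by Buhovsky et al. (2022). We carry it out with a slowly varying metric in the sense of Hörmander (1983, Section 1.4). Hyperplane arrangements appear in the lower bound of Améndola, Engström and Haase (2020), and the modes of (1) resemble the metastable states of the mean-field random-field Ising model (Sethna et al., 1993).

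### 1.1 Setup and Notation

Let $\Omega_q$ be the unit sphere in $\mathbb R^{q+1}$, and let
$$\mathcal S=\Omega_{q_1}\times\cdots\times\Omega_{q_m}\times\mathbb R^D,\qquad m\ge1,\quad q_j\ge1,\quad D\ge0.$$
We write $z=(x_1,\ldots,x_m,y)$ for its points. The observations $Z_i=(X_{i1},\ldots,X_{im},Y_i)$, $1\le i\le n$, are arbitrary, and ties are allowed. The matrix $A_j$ has the unit vectors $X_{1j},\ldots,X_{nj}$ as its columns.

Let $\Delta\subset\mathbb R^n$ be the probability simplex, $T=\{u\in\mathbb R^n:\sum_iu_i=0\}$ its tangent space, and $\mathrm{Ent}(w)=-\sum_iw_i\log w_i$. We use $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm. The constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on $n$ and may change from line to line. Finally,
$$\gamma_1=\gamma_2=0,\qquad\gamma_3=1,\qquad\gamma_n=n-1\quad(n\ge4).$$

## 2 Background

### 2.1 Kernel Density Estimator on $\mathcal S$

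Give the $j$-th sphere the bandwidth $h_j$, and put $\kappa_j=h_j^{-2}$ and $K=\sum_j\kappa_j$. Rescaling a Euclidean factor affects none of the counts below, so we take all Euclidean bandwidths equal to one. The KDE with von Mises and Gaussian kernels is then a constant multiple of $e^{\ell}$, where
$$\ell(z)=\log\sum_{i=1}^ne^{\phi_i(z)},\qquad\phi_i(z)=\sum_{j=1}^m\kappa_jx_j^\top X_{ij}-\frac12|y-Y_i|^2.$$

### 2.2 Local Modes and Prominence

- **Local modes.** As in Zhang and Chen (2021), a *local mode* is a critical point of the KDE at which the Riemannian Hessian is negative definite.
- **Prominence.** For $\eta>0$, a point $a$ is *$\eta$-prominent* for a continuous function $g$ if it is the unique maximizer of $g$ on the connected component of $\{g\ge g(a)-\eta\}$ containing $a$. This is the criterion used in persistence-based clustering (Chazal et al., 2013), up to the treatment of ties. We apply it to $\ell$, so $\eta$ measures a relative drop in density.

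An $\eta$-prominent point of $\ell$ is a strict local maximum, possibly degenerate. If $a\ne b$ are both $\eta$-prominent for $g$, then every connected set containing them also contains a point where
$$g<\min\{g(a),g(b)\}-\eta.\tag{2}$$
Otherwise the higher of the two would lie in the component of the lower.

## 3 A Dual Problem on the Simplex

Define $J(z,w)=\sum_iw_i\phi_i(z)+\mathrm{Ent}(w)$ on $\mathcal S\times\Delta$. The maximum over $w$ is $\ell(z)$, and it is attained only at the weights $W(z)_i=e^{\phi_i(z)-\ell(z)}$. The maximum over $z$ is
$$\Psi(w)=\sum_{j=1}^m\kappa_j|A_jw|+Q(w)+\mathrm{Ent}(w),\qquad Q(w)=\frac12\Big|\sum_iw_iY_i\Big|^2-\frac12\sum_iw_i|Y_i|^2.\tag{3}$$
If no $A_jw$ vanishes, it is attained only at
$$\zeta(w)=\Big(\frac{A_1w}{|A_1w|},\ldots,\frac{A_mw}{|A_mw|},\sum_iw_iY_i\Big).$$
The simultaneous mean shift algorithm is the alternating maximization $z\mapsto\zeta(W(z))$.

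**Lemma 1.** *The map $W$ is a bijection from the local maxima of $\ell$ onto the local maxima $w$ of $\Psi$ at which no $A_jw$ vanishes, with inverse $\zeta$. If $z$ and $w$ correspond, then $z$ is $\eta$-prominent if and only if $w$ is. Moreover, $z$ is a local mode if and only if $\nabla^2\Psi(w)$ is negative definite on $T$.*

Formula (3) shows why the two kinds of factors behave differently. All Euclidean factors merge into one quadratic, whereas each sphere contributes its own square root. For two observations, these square roots all have the same qualitative shape, which gives the next result. Both proofs are in Appendix A.

**Theorem 2.** *If $n=2$, the KDE has at most two local maxima, for every $\mathcal S$ and all bandwidths.*

## 4 Number of Modes on $\mathcal S$

### 4.1 Upper Bounds

**Theorem 3.** *For $n\ge3$ and $0<\eta\le1$, the number of $\eta$-prominent points of $\ell$ is at most*
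$$C\,m^{\gamma_n}\log^{2n-2}\Big(\frac{2+K}{\eta}\Big).$$
*The constant depends only on $n$, and not on the sample, the bandwidths, or the dimensions of the factors.*

Clearing the $m$ square roots in (3) produces equations of degree exponential in $m$. We instead cover $\Delta$ by cells on which $\Psi$ is close to a polynomial of logarithmic degree. The shape of a cell is governed by the ratios $|A_ju|/|A_jw|$. In general, up to $n-1$ factors constrain a cell in independent directions, which leads to $m^{n-1}$. For three observations, a single factor always controls all the others.

**Lemma 4.** *Let $n=3$, let $w$ be interior to $\Delta$, and suppose that $r=\min_l|A_lw|>0$. Let $i$ minimize $|1-2w_i|$. Then there is an index $j$ such that, for all $l$ and all $u\in T$,*
$$\frac{|A_lu|}{|A_lw|}\le\sqrt2\,\frac{|A_ju|}{|A_jw|}+\frac{40|u_i|}{|1-2w_i|+r}.$$

The reason is that a triangle is determined by its side lengths. When $A_jw$ is nearly zero, the vectors $w_1X_{1j},w_2X_{2j},w_3X_{3j}$ nearly close up into a triangle with sides $w_1,w_2,w_3$. All such factors therefore look alike near $w$. A polygon with four or more sides can flex, and the lower bound exploits this. Theorem 3 and Lemma 4 are proved in Appendix B.

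### 4.2 Lower Bounds

**Theorem 5.** *Let $n\ge3$, and let $m$ be large enough in terms of $n$. On every $\mathcal S$ with $m$ directional factors, there are $n$ observations and bandwidths with $K\le C$ for which the KDE has at least $c\,m^{\gamma_n}$ local modes that are $cm^{-10}$-prominent. If $n$ is even, one can take $h_1=\cdots=h_m$.*

The proof is in Appendix C. It shows, for instance, that four observations on $\Omega_1^{6k}$ with a common bandwidth can have $(2k+1)^3$ local modes. Theorems 2, 3 and 5 together give the growth rate.

**Corollary 6.** *Fix $p>10$. Let $N_n(\mathcal S)$ be the largest number of $m^{-p}$-prominent local modes, over all samples of size $n$ and all bandwidths $h_j\ge m^{-p}$. Then $N_n(\mathcal S)\le2$ for $n\le2$. For $n\ge3$ and all large $m$,*
$$c\,m^{\gamma_n}\le N_n(\mathcal S)\le C_{n,p}\,m^{\gamma_n}(\log m)^{2n-2}.$$

*Remark 1.* Polynomially small prominence is unavoidable in Theorem 5. Let $a\ne b$ be $\eta$-prominent for $\Psi$ and correspond to maxima of $\ell$. Then
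$$\Psi(w)\ge J(\zeta(a),w)=\Psi(a)-\mathrm{KL}(w\|a),$$
and likewise for $b$. Put $S=\sum_i\sqrt{a_ib_i}$ and $w_i=\sqrt{a_ib_i}/S$. The two divergences at this $w$ add up to $-2\log S$. Applying (2) to the broken line from $a$ through $w$ to $b$ gives $S<e^{-\eta/2}$. So, for $\eta\le1$, the unit vectors $(\sqrt{a_i})_i$ are $c\sqrt\eta$ apart, and there are at most $C\eta^{-(n-1)/2}$ of them, whatever $m$ is.

## 5 Examples

### 5.1 Example I: Three Points on a Torus

When $m=\infty$ and $K<\infty$, the formula for $\ell$ still defines a continuous function on $\Omega_1^{\mathbb N}$ with the product topology. The next result is proved in Appendix D.

**Proposition 7.** *For each $m\in\{1,2,\ldots\}\cup\{\infty\}$, there are angles in (1) and bandwidths with $K<\infty$ that have the following property. For every integer $1\le a\le m$, the point whose first $a$ angles are $0$ and whose remaining angles are $\pi$ is a strict local maximum of $\ell$. For finite $m$, these points are local modes.*

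Thus finiteness of the modal set fails on infinite products, already for three observations.

### 5.2 Example II: Data in Spherical Caps

Suppose that in all but $m'$ directional factors, the observations lie in a cap $\{x:x^\top x_j^0\ge\rho\}$ with $\rho>0$. Then Theorem 3 holds with $\max(m',1)$ in place of $m$, and with $C$ depending also on $\rho$; see the end of Appendix B. Polynomial growth therefore requires many factors in which the sample nearly surrounds the origin.

## 6 Conclusion and Future Work

Each directional factor can create new modes, which Euclidean factors eventually cannot do. For each sample size, we determined the exponent of this growth for prominent modes.

Our results are worst-case statements: the extremal samples use large bandwidths and nearly antipodal observations. The bounds match only up to a logarithmic factor, and we do not know whether Theorem 3 holds without a prominence threshold. That question concerns the critical points of a sum of square roots of quadratics, and it resembles Maxwell's problem on point charges (Gabrielov, Novikov and Shapiro, 2007). The exponent for odd $n$ under a common bandwidth also remains open.

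---

# Supplement

The proofs are arranged as follows.

- **Appendix A:** the duality and the case of two observations.
- **Appendix B:** the upper bounds.
- **Appendix C:** the lower bounds.
- **Appendix D:** three points on a finite or infinite torus.

## A Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* **From $\ell$ to $\Psi$.** Let $z$ be a local maximum of $\ell$, and put $w=W(z)$. Since $J(\cdot,w)\le\ell$ with equality at $z$, the point $z$ is a local maximum of $J(\cdot,w)$. This function is a sum of linear functions on spheres and a concave quadratic, so its local maxima are global. Hence $\Psi(w)=\ell(z)$.

Suppose that $A_jw=0$, and let $z'$ be near $z$ and differ from it only in $x_j$. Then
$$\ell(z)\ge\ell(z')\ge J(z',w)=\ell(z),$$
so $W(z')=w$. Thus $(x_j'-x_j)^\top X_{ij}$ does not depend on $i$. Its $w$-average is zero, so it vanishes. The differences $x_j'-x_j$ span $\mathbb R^{q_j+1}$, which forces $X_{ij}=0$, a contradiction.

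Therefore $z=\zeta(w)$, and $\zeta$ is continuous near $w$. For $w'$ near $w$, we get $\Psi(w')\le\ell(\zeta(w'))\le\ell(z)=\Psi(w)$.

**From $\Psi$ to $\ell$.** Let $w$ be a local maximum of $\Psi$ at which no $A_jw$ vanishes, and put $z=\zeta(w)$. Then $w$ is a local maximum of the concave function $J(z,\cdot)$, so $w=W(z)$. By continuity of $W$, for $z'$ near $z$,
$$\ell(z')=J(z',W(z'))\le\Psi(W(z'))\le\Psi(w)=\ell(z).\tag{A.1}$$
If $w$ is a strict local maximum, equality forces $W(z')=w$ and then $z'=z$.

**Prominence.** Let $z,w$ correspond, put $v=J(z,w)$, and consider the compact set $E=\{J\ge v-\eta\}$. Its two projections are $\{\ell\ge v-\eta\}$ and $\{\Psi\ge v-\eta\}$.

Both projections have connected fibers. A fiber over $z'$ is convex. In a fiber over $w'$, every point can be moved to one fixed maximizer of $J(\cdot,w')$, along great circles and a segment, without decreasing $J$.

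Under a continuous surjection of compact metric spaces with connected fibers, connected sets have connected preimages. So the component $E_0$ of $E$ through $(z,w)$ is the full preimage of the component through $z$, and also of the component through $w$. The functions $J(z,\cdot)$ and $J(\cdot,w)$ have unique maximizers. Hence each of the two prominence statements says exactly that $(z,w)$ is the unique maximizer of $J$ on $E_0$.

**Nondegeneracy.** At the critical point $(z,w)$, both diagonal blocks of the Hessian of $J$ are negative definite. Their Schur complements are the Hessians of $\Psi$ and of $\ell$. Each is negative definite exactly when the full Hessian is. ∎

*Proof of Theorem 2.* Write $w=\frac12(1+s,1-s)$, and put $a_j=\frac12|X_{1j}+X_{2j}|$ and $b_j=\frac12|X_{1j}-X_{2j}|$. The sum and difference of two unit vectors are orthogonal, so $|A_jw|=(a_j^2+b_j^2s^2)^{1/2}$. For $0<|s|<1$,
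$$\Psi''(s)=\sum_j\frac{\kappa_ja_j^2b_j^2}{(a_j^2+b_j^2s^2)^{3/2}}+\frac{|Y_1-Y_2|^2}{4}-\frac1{1-s^2}.$$
This is strictly decreasing in $|s|$ and tends to $-\infty$. Any kink of $\Psi$ at $s=0$ is convex. So, for some $s_0\in[0,1)$, the function $\Psi$ is strictly convex on $(-s_0,s_0)$ and strictly concave on each of $[-1,-s_0]$ and $[s_0,1]$. It has at most two local maxima, and Lemma 1 applies. ∎

## B Proofs of Lemma 4 and Theorem 3

*Proof of Lemma 4.* Relabel the observations so that $i=1$. Put $\mu=|1-2w_1|$ and $r_l=|A_lw|\le1$.

**Case 1: $r\le\mu/9$.** Choose $j$ with $r_j=r$. For each $k\in\{1,2,3\}$, the triangle inequality gives $2w_k-1\le r<\mu\le|1-2w_k|$. Hence $1-2w_k\ge\mu$.

Let $e_k$ be the standard basis vectors and put $v_k=e_k-w\in T$. Since $A_lv_k=X_{kl}-A_lw$, we have $\big||A_lv_k|^2-1\big|\le3r_l$. Fix $l$, put $t=r/(2r_l)\le\frac12$, and consider on $T$ the quadratic form
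$$R(u)=|A_ju|^2-t|A_lu|^2.$$
Then $|R(v_k)-(1-t)|\le3r+3tr_l\le9r(1-t)$. Since $9r\le1$, we can write $\sqrt{R(v_k)}=\sqrt{1-t}\,(1+\xi_k)$ with $|\xi_k|\le9r$.

The three numbers $w_k\sqrt{R(v_k)}$ satisfy the triangle inequalities, because
$$\sum_{k'\ne k}w_{k'}(1+\xi_{k'})-w_k(1+\xi_k)\ge1-2w_k-9r\ge0.$$
The vectors $w_kv_k$ span the plane $T$ and sum to zero. A Euclidean triangle with the above side lengths, possibly degenerate, therefore defines a linear map $M:T\to\mathbb R^2$ with $|Mv_k|^2=R(v_k)$ for all $k$. These three values determine a quadratic form on $T$, so $R(u)=|Mu|^2\ge0$. Consequently
$$\frac{|A_lu|^2}{r_l^2}\le\frac{2|A_ju|^2}{r\,r_l}\le\frac{2|A_ju|^2}{r_j^2}.$$

**Case 2: $r>\mu/9$.** Put $\nu_l=|X_{2l}-X_{3l}|$, and choose $j$ to maximize $\nu_j/r_j$. For $u\in T$, we have $A_lu=u_1(X_{1l}-X_{3l})+u_2(X_{2l}-X_{3l})$. Using this for $l$ and then for $j$ gives
$$\frac{|A_lu|}{r_l}\le\frac{2|u_1|}{r}+\frac{\nu_j|u_2|}{r_j}\le\frac{4|u_1|}{r}+\frac{|A_ju|}{r_j}.$$
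Finally, $r\ge(\mu+r)/10$. ∎

*Proof of Theorem 3.* Put $d=n-1$ and $L=\log((2+K)/\eta)$. By Lemma 1, it suffices to count the $\eta$-prominent points of $\Psi$.

**Step 1: Regularization.** Let $\delta=c(\eta/(2+K))^2$ with $c$ small, so that $\delta<1/(2n)$ and $\log(1/\delta)\le CL$. The affine map $\tau(w)=(1-n\delta)w+\delta\mathbf 1$ takes $\Delta$ onto
$$\Delta_\delta=\{w\in\Delta:\min_iw_i\ge\delta\}.$$
Let $A_j^\circ$ have the unit columns $(\sqrt{1-\delta^2}X_{ij},\delta)$. On $\Delta$, we have $|A_j^\circ w|\ge\delta$ and $0\le|A_j^\circ w|-|A_jw|\le\delta$. Define
$$\Psi^\circ(w)=\sum_j\kappa_j|A_j^\circ w|+Q(\tau^{-1}w)+\mathrm{Ent}(w).$$
Since $|\tau w-w|_1\le2n\delta$ and $\mathrm{Ent}$ is $\frac12$-Hölder,
$$|\Psi^\circ(\tau w)-\Psi(w)|\le C(K\delta+\sqrt\delta)\le\eta/10.$$
Let $\mathcal W\subset\Delta_\delta$ be the image under $\tau$ of the $\eta$-prominent points. Any two points of $\mathcal W$ satisfy (2) for $\Psi^\circ$ on $\Delta_\delta$, with $4\eta/5$ in place of $\eta$.

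From now on we write $A_j$ for $A_j^\circ$. Expressing its columns in an orthonormal basis of their span, we may assume that it has at most $n$ rows.

For $w$ interior to $\Delta$, define a norm on $T$ by
$$\|u\|_w=\max\Big\{\max_i\frac{|u_i|}{w_i},\ \max_j\frac{|A_ju|}{|A_jw|}\Big\},$$
and let $B_w$ be its closed unit ball. If $\|w'-w\|_w\le\frac12$, each denominator changes by a factor in $[\frac12,\frac32]$ on passing from $w$ to $w'$. Hence
$$\tfrac23\|u\|_w\le\|u\|_{w'}\le2\|u\|_w.\tag{B.1}$$

**Step 2: Counting in one cell.** We claim that for $w\in\Delta_\delta$, the cell $w+\frac1{2d}B_w$ contains at most $CL^d$ points of $\mathcal W$.

Fix $u\in B_w$. For real $\xi$,
$$|A_j(w+\xi u)|^2=|A_jw|^2(1+\omega\xi)(1+\bar\omega\xi)$$
for some $\omega\in\mathbb C$ with $|\omega|=|A_ju|/|A_jw|\le1$. So $\xi\mapsto|A_j(w+\xi u)|$ extends holomorphically to the open unit disk, where it is bounded by $2$. The function $\xi\mapsto\mathrm{Ent}(w+\xi u)$ also extends, with bound $C$, because $|u_i|\le w_i$.

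By Cauchy's estimates, each homogeneous Taylor term of $\Psi^\circ$ at $w$ of degree at least three is bounded by $C(1+K)$ on $B_w$. The Taylor polynomial $P$ of a suitable degree $N\le CL$ therefore approximates $\Psi^\circ$ within $\eta/10$ on $w+\frac12B_w$.

Choose $b_1,\ldots,b_d\in B_w$ with the largest absolute determinant, and let $O$ be the convex hull of the points $\pm b_l$. Cramer's rule gives $\frac1dB_w\subset O\subset B_w$. The polytope $U=(w+\frac12O)\cap\Delta_\delta$ has at most $C$ faces and contains all points of $\mathcal W$ in the cell.

By Sard's theorem, we can add a small linear function to $P$ so that two things hold. First, $|P-\Psi^\circ|\le\eta/5$ on $U$. Second, $P$ has only nondegenerate critical points on the affine hull of each face of positive dimension. By Bézout's theorem, $P|_U$ then has at most $CN^d$ local maxima.

For $a\in\mathcal W\cap U$, let $U_a$ be the component of $U\cap\{P\ge P(a)\}$ containing $a$. If $U_a$ met $U_b$ with $a\neq b$, their union would be a connected set on which
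$$\Psi^\circ\ge\min\{\Psi^\circ(a),\Psi^\circ(b)\}-2\eta/5.$$
This contradicts Step 1, so the sets $U_a$ are disjoint. A semialgebraic set has finitely many components, so a maximizer of $P$ on the compact set $U_a$ is a local maximum of $P|_U$. The claim follows.

**Step 3: Counting the cells.** Choose a maximal family of pairwise disjoint balls $w^a+\frac1{8d}B_{w^a}$ with centers $w^a\in\Delta_\delta$. For any $w\in\Delta_\delta$, the ball $w+\frac1{8d}B_w$ meets one of them. Applying (B.1) twice gives
$$\|w-w^a\|_{w^a}\le\frac{3}{8d}+\frac1{8d}=\frac1{2d}.$$
So the cells centered at the $w^a$ cover $\Delta_\delta$. The disjoint balls lie in $\Delta_{\delta/2}$, and $\operatorname{vol}B_w\le C\operatorname{vol}B_{w^a}$ for $w$ in the $a$-th ball. Each ball thus contributes at least $c$ to the integral below, and Step 2 gives
$$\#\mathcal W\le CL^d\int_{\Delta_{\delta/2}}\frac{dw}{\operatorname{vol}B_w}.\tag{B.2}$$

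**Step 4: Bounding the integral.** Let $\mathcal A$ be a finite set of linear forms on $\mathbb R^n$ with coefficients in $[-1,1]$, containing the coordinate forms. Define
$$\Pi_w(\mathcal A)=\{u\in T:|\alpha(u)|\le|\alpha(w)|+\delta\ \text{ for all }\alpha\in\mathcal A\}.$$
We claim that
$$\int_\Delta\frac{dw}{\operatorname{vol}\Pi_w(\mathcal A)}\le C(\#\mathcal A)^dL^d.\tag{B.3}$$
Given $w$, choose $\alpha_1,\ldots,\alpha_d\in\mathcal A$ to maximize
$$\frac{|\det(\alpha_1|_T,\ldots,\alpha_d|_T)|}{\prod_l(|\alpha_l(w)|+\delta)}.\tag{B.4}$$
By Cramer's rule, $\Pi_w(\mathcal A)$ contains the parallelepiped on which $|\alpha_l(u)|\le(|\alpha_l(w)|+\delta)/d$ for all $l$. Hence $1/\operatorname{vol}\Pi_w(\mathcal A)$ is at most $C$ times the sum of (B.4) over all $d$-tuples. For a tuple with nonzero determinant, the change of variables $\xi_l=\alpha_l(w)\in[-1,1]$ bounds the integral of (B.4) by $(2\log(1+1/\delta))^d$. This proves (B.3).

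For $n\ge4$, let $\mathcal A$ consist of the coordinate forms and the rows of all the $A_j$. If $w\in\Delta_{\delta/2}$ and $u\in\Pi_w(\mathcal A)$, then
$$|u_i|\le3w_i,\qquad|A_ju|\le|A_jw|+\sqrt n\,\delta\le(1+\sqrt n)|A_jw|.\tag{B.5}$$
So $\Pi_w(\mathcal A)\subset CB_w$. Since $\#\mathcal A\le n(m+1)$, (B.2) and (B.3) give $\#\mathcal W\le Cm^dL^{2d}$.

For $n=3$, let $\mathcal A_j$ consist of the coordinate forms, the rows of $A_j$, and the three forms $u_1+u_2+u_3-2u_i$. Then $\#\mathcal A_j\le9$. Given $w\in\Delta_{\delta/2}$, take $i$ and $j$ from Lemma 4. Every $u\in\Pi_w(\mathcal A_j)$ satisfies (B.5) for this $j$, and also $2|u_i|\le|1-2w_i|+\delta$. Since $r\ge\delta$, Lemma 4 gives $\Pi_w(\mathcal A_j)\subset CB_w$. Therefore
$$\frac1{\operatorname{vol}B_w}\le C\sum_{j=1}^m\frac1{\operatorname{vol}\Pi_w(\mathcal A_j)},$$
and (B.2) and (B.3) give $\#\mathcal W\le CmL^4$. ∎

*Proof of the claim in Section 5.2.* In a factor whose data lie in a cap, $|A_jw|\ge\rho$, both before and after Step 1. Also $|A_ju|\le|u|_1\le\max_i|u_i|/w_i$. Deleting such factors from the definition of $\|\cdot\|_w$ changes this norm by a factor of at most $1/\rho$. Apply Step 4 to the remaining factors, keeping one factor if $m'=0$. ∎

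## C Proof of Theorem 5

We place the observations on one great circle of each sphere and take $Y_i=0$. By (3), it is then enough to describe each factor by $n$ unit vectors $X_1,\dots,X_n\in\mathbb R^2$ and a value of $\kappa$. Put $e=(1,0)$. Let $k\ge1$ be an integer, and let $\lambda=c_1k^{-5}$, where $c_1>0$ will be chosen small in terms of $n$. The constants below depend on neither $k$ nor $c_1$.

**Step 1: A base point and its sign vectors.** We choose a point $w^*\in\Delta$, a set $\mathcal E\subset\{\pm1\}^n$ of vectors orthogonal to $w^*$, and a constant $b>0$. We also choose at most $2n-1$ auxiliary factors. Let $\Psi_0$ be the sum of $\mathrm{Ent}$ and their contributions, and write $w=w^*+u$ with $u\in T$.

For $n\ge4$, the set $\mathcal E$ consists of all sign vectors orthogonal to $w^*$, and we arrange that
$$\Psi_0(w)=\text{const}-\tfrac12G(u)+O(|u|^3),\qquad G(u)=\frac b2\sum_{\varepsilon\in\mathcal E}(\varepsilon^\top u)^2,\tag{C.1}$$
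with $G$ positive definite on $T$.

- **Even $n\ge4$.** Take $w^*=\mathbf 1/n$. The form $\sum_{\mathcal E}(\varepsilon^\top u)^2$ is nonzero and invariant under permutations, so it is a positive multiple of $|u|^2$ on $T$. Since $\mathrm{Ent}(w)=\log n-\frac n2|u|^2+O(|u|^3)$, (C.1) holds for a suitable $b$ with no auxiliary factors.

- **Odd $n=2a+1\ge5$.** Take $w^*=(2,1,\ldots,1)/(n+1)$. Up to sign, the vectors of $\mathcal E$ are positive exactly at the index $1$ and at $a-1$ other indices. If $u\in T$ is orthogonal to all of them, then $u_2=\cdots=u_n$ and $u_1+(a-1)u_2=u_1+2au_2=0$. So $u=0$, and $G$ is positive definite. For small $b$, we can write
$$\sum_i\frac{u_i^2}{w_i^*}-G(u)=\sum_{l=1}^{n-1}(\beta_l^\top u)^2\quad\text{on }T.$$
Adding multiples of $\mathbf 1$ to the $\beta_l$ makes $\beta_l^\top w^*=0$. For each $l$, take the factor $X_i=((1-\sigma^2\beta_{li}^2)^{1/2},\sigma\beta_{li})$ with a small fixed $\sigma>0$. Then $Aw^*=\rho e$ with $\rho>0$, and the Hessian of $|Aw|$ at $w^*$ is $\sigma^2(\beta_l^\top u)^2/\rho$. With $\kappa=\rho/\sigma^2$, these factors make the total Hessian equal to $-G$.

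  Next, for each $i$, take the factor in which $X_i=-e$ and all other observations equal $e$. It contributes $\kappa(1-2w_i)$ near $w^*$. With positive values of $\kappa$, these $n$ factors realize any linear function on $T$. We use them to cancel the gradient.

- **$n=3$.** Take $w^*=(\frac12,\frac14,\frac14)$ and $b=1$, and let $\mathcal E$ contain only $\varepsilon=(1,-1,-1)$. Put $s=\varepsilon^\top u$. Then
$$\mathrm{Ent}(w)=\text{const}-\tfrac12s\log2-\tfrac12G(u)+O(|u|^3),\qquad G(u)=s^2+2(u_2-u_3)^2.$$
Add the two factors contributing $\kappa(1-2w_2)$ and $\kappa(1-2w_3)$, with $\kappa=\frac12\log2-k\lambda$. Their sum is $\kappa(1+s)$, so
$$\Psi_0(w)=\text{const}-k\lambda s-\tfrac12G(u)+O(|u|^3).\tag{C.2}$$

In all three cases, every $\varepsilon\in\mathcal E$ has at least two negative entries.

**Step 2: Factors that imitate a kink.** Fix $\varepsilon\in\mathcal E$, and choose $p\ne q$ with $\varepsilon_p=\varepsilon_q=-1$. For small $\xi>0$, put $X_i=\varepsilon_ie$ for $i\ne p,q$, and
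$$X_p=\Big(-\sqrt{1-(\xi/w_p^*)^2},\ \xi/w_p^*\Big),\qquad X_q=\Big(-\sqrt{1-(\xi/w_q^*)^2},\ -\xi/w_q^*\Big).$$
Then $Aw^*=te$, where $t$ is continuous in $\xi$ and $c\xi^2\le t\le C\xi^2$. So for every small $t>0$ there is a factor with
$$Aw^*=te,\qquad|Av-(\varepsilon^\top v)e|\le C\sqrt t\,|v|\quad(v\in T).\tag{C.3}$$
For each $\varepsilon\in\mathcal E$ and each $t_a=(2a-1)\lambda$ with $1\le a\le k$, add such a factor with $\kappa=b\lambda$. By (C.3), it contributes
$$b\lambda\,|\varepsilon^\top u+t_a|+O\big(\lambda\sqrt{k\lambda}\,|u|\big).$$

**Step 3: The model function.** Put $\Lambda=\{2a\lambda:a\in\mathbb Z,\ |a|\le k\}$ and $\Lambda_-=\Lambda\cap(-\infty,0]$. Comparing derivatives between consecutive kinks gives the identities
$$\lambda\sum_{a=1}^k\big(|s+t_a|+|s-t_a|\big)-\frac{s^2}2=\text{const}-\frac12\operatorname{dist}(s,\Lambda)^2,$$
$$\lambda\sum_{a=1}^k|s+t_a|-k\lambda s-\frac{s^2}2=\text{const}-\frac12\operatorname{dist}(s,\Lambda_-)^2.$$
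For $n\ge4$, apply the first to each pair $\pm\varepsilon$ in (C.1). For $n=3$, apply the second to (C.2). Since $(k\lambda)^{5/2}=\sqrt{c_1}\lambda^2$, we obtain, for $|u|\le Ck\lambda$,
$$\Psi(w^*+u)=\text{const}+\Phi(u)+O(\sqrt{c_1}\,\lambda^2),\tag{C.4}$$
where
$$\Phi(u)=\begin{cases}-\frac b4\sum_{\varepsilon\in\mathcal E}\operatorname{dist}(\varepsilon^\top u,\Lambda)^2,&n\ge4,\\[2pt]-\frac12\operatorname{dist}(\varepsilon^\top u,\Lambda_-)^2-(u_2-u_3)^2,&n=3.\end{cases}$$

Let $\mathcal U$ be the zero set of $\Phi$ in $T$. Its points have norm at most $Ck\lambda$ and are at least $2\lambda$ apart in $|\cdot|_1$. For $n=3$, there are $k+1$ of them. For $n\ge4$, the set $\mathcal U$ contains every $u\in T\cap2\lambda\mathbb Z^n$ with $|u|_1\le2k\lambda$, so $\#\mathcal U\ge ck^{n-1}$. For $n=4$, the three pairs $\pm\varepsilon$ give coordinates on $T$, so $\#\mathcal U=(2k+1)^3$.

**Step 4: One mode near each point of $\mathcal U$.** Fix $u^0\in\mathcal U$, and let $\mathcal B=\{u\in T:|u-u^0|_1\le\lambda/2\}$. These balls are disjoint. On $\mathcal B$, we have $\Phi(u)=-\frac12G(u-u^0)$. If $c_1$ is small, (C.4) shows that the value of $\Psi$ at the center exceeds every value on the boundary by more than $c\lambda^2$.

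Now consider a factor from Step 2. On $\mathcal B$, we have $|\varepsilon^\top u+t_a|\ge\lambda/2$. By (C.3), for $v\in T$,
$$Aw=(\varepsilon^\top u+t_a)e+O\big((k\lambda)^{3/2}\big),\qquad Av=(\varepsilon^\top v)e+O\big(\sqrt{k\lambda}\,|v|\big).$$
Since $(k\lambda)^{3/2}\le\sqrt{c_1}\lambda$, this gives $|Aw|\ge\lambda/4$. It also gives $|\det(Aw,Av)|\le C(k\lambda)^{3/2}|v|$. The Hessian of $|Aw|$ in the direction $v$ is therefore
$$\frac{\det(Aw,Av)^2}{|Aw|^3}\le Ck^3|v|^2.$$
There are $O(k)$ such factors, each with $\kappa=b\lambda$, so together they contribute at most $Ck^4\lambda|v|^2\le Cc_1|v|^2$. The Hessian of $\Psi_0$ is $-G+O(k\lambda)$. For small $c_1$, the Hessian of $\Psi$ is thus negative definite throughout $w^*+\mathcal B$.

It follows that $\Psi$ has a unique maximizer on $w^*+\mathcal B$, which is interior and nondegenerate. It is $c\lambda^2$-prominent, because its superlevel component cannot reach the boundary of the ball. No $A_jw$ vanishes there. By Lemma 1, the KDE has at least $\#\mathcal U$ local modes that are $c\lambda^2$-prominent.

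We have used at most $k\,\#\mathcal E+2n-1$ factors. Take the largest $k$ for which they fit into $\mathcal S$, so that $cm\le k\le m$. In each unused factor, let all observations coincide and take $\kappa=b\lambda$. This only adds a constant to $\Psi$. Then $K\le C$, and $\lambda^2\ge c_1^2m^{-10}$. For even $n$, every factor has $\kappa=b\lambda$. ∎

## D Proof of Proposition 7

Use the coordinates $s=2w_1-1$ and $v=w_2-w_3$ on $\Delta$. For $\theta_j\in(0,\pi)$, put $t_j=\cot^2(\theta_j/2)$ and $\beta_j=\kappa_j/(1+t_j)$. These may be any positive numbers. For the sample (1),
$$A_jw=\frac{(s+t_j,\ 2\sqrt{t_j}\,v)}{1+t_j},\qquad\Psi=\mathrm{Ent}+\sum_j\beta_j\sqrt{(s+t_j)^2+4t_jv^2}.$$
On the line $v=0$,
$$\partial_s\mathrm{Ent}=g(s):=\frac12\log\frac{1-s}{2(1+s)},\qquad\partial_s^2\mathrm{Ent}=-\frac1{1-s^2},\qquad\partial_v^2\mathrm{Ent}=-\frac2{1-s}.$$

For small $\lambda>0$, put $s_a=-2^{-a}\lambda$, with $s_\infty=0$. Choose $t_1=1$ and $\beta_1=-\frac12(g(s_1)+g(s_m))$. For $j\ge2$, choose
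$$t_j=-\tfrac12(s_{j-1}+s_j),\qquad\beta_j=\tfrac12\big(g(s_{j-1})-g(s_j)\big).$$
All $\beta_j$ are positive. As $\lambda\to0$, we have $\beta_1\to\frac12\log2$ and $\sum_{j\ge2}\beta_j=O(\lambda)$. In particular, $K<\infty$.

Fix a finite $a\le m$. Then $s_a+t_j$ is positive for $j\le a$ and negative for $j>a$. These numbers are bounded away from zero, so $\Psi$ is $C^2$ near $(s_a,0)$, also when $m=\infty$. At this point, $\partial_v\Psi=\partial_s\partial_v\Psi=0$ by symmetry, and
$$\partial_s\Psi=g(s_a)+\beta_1+\frac{g(s_1)-g(s_a)}2-\frac{g(s_a)-g(s_m)}2=0,\qquad\partial_s^2\Psi=-\frac1{1-s_a^2}<0.$$
For $j\ge2$, we have $|s_a+t_j|\ge t_j/3$. Therefore
$$\partial_v^2\Psi=-\frac2{1-s_a}+\sum_j\frac{4\beta_jt_j}{|s_a+t_j|}\le-\frac2{1-s_a}+\frac{4\beta_1}{1+s_a}+12\sum_{j\ge2}\beta_j.$$
The right side tends to $-2+2\log2<0$ as $\lambda\to0$, uniformly in $a$.

So, for small $\lambda$, every $(s_a,0)$ is a nondegenerate local maximum of $\Psi$. Its image under $\zeta$ has angle $0$ in the first $a$ factors and angle $\pi$ in the others. For finite $m$, Lemma 1 finishes the proof. For $m=\infty$, the condition $K<\infty$ makes $W$ continuous in the product topology. The argument leading to (A.1) then applies unchanged and shows that these points are strict local maxima. ∎
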